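# When Is the Efficiency Bound Attainable in Partially Linear Regression with Infinitely Many Cells?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a homoskedastic partially linear regression whose unknown part depends on a discrete regressor with infinitely many values (cells) and on $q$ continuous regressors in a cube. We assume square integrable conditional densities, bounded conditional second moments, and finite fourth moments of the linear regressors. In each cell the two unknown regression functions have known Hölder exponents $a$ and $b$, with $a+b>q/2$. Delgado and Mora attain the semiparametric efficiency bound assuming that smoothness constants are the same in all cells. We determine how far this uniformity can be relaxed. If the constants are unrestricted, then for every $\varepsilon>0$ one estimate is asymptotically normal at every law, with variance at most $1+\varepsilon$ times the bound. Yet no estimate attains the bound at every law: one that attains it under uniform smoothness is not even root-$n$ consistent at some law with normal errors and infinitely differentiable functions. Given any family of permitted sequences of constants, the bound is attainable if and only if a single sequence dominates their effective constants. The effective constant of a cell is the smallest of its constants whose exponent exceeds $q/4$.

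## 1. INTRODUCTION

The subject of this paper is efficient estimation in the partially linear model when the unknown part of the regression has both a discrete and a continuous argument. Each value of the discrete regressor defines a cell with its own unknown functions. We ask what must be assumed about the way their smoothness varies from cell to cell.

Robinson (1988) gave an estimate of the linear coefficients which attains the variance bound of Chamberlain (1992). Delgado and Mora (1995; DM hereafter) showed that discrete regressors need no smoothing, and extended Robinson's result to mixed regressors. The extension is Theorem 3 of their working paper, whose numbering we follow. Its condition [4.5] requires the same smoothness constants in all cells.

Other work has concentrated on the order of smoothness and on minimax rates; see Donald and Newey (1994), Robins et al. (2009), McClean et al. (2024) and Hu and Simchi-Levi (2026). The negative result closest to ours is due to Ritov and Bickel (1990). They showed that in a sufficiently large partially linear model no estimate converges at any polynomial rate, although the information is positive. Lower bounds on the rate cannot answer our question, because finitely many smooth cells already give a root-$n$ consistent estimate.

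In Section 2 we drop uniformity altogether and come within any factor $1+\varepsilon$ of the bound. In Section 3 we attain the bound when the constants have a known envelope, however fast it grows. The envelope need cover only one of the two unknown functions in each cell, provided that its exponent exceeds $q/4$. Section 4 contains the main result, a lower bound which shows that this condition is necessary. In particular, in the unrestricted model the information bound is the infimum of the attainable variances, but it is not attained. We know of no earlier example of this in a regression model. As in DM, all limits are taken at a fixed law. The proofs are collected in an appendix.

## 2. NEARLY EFFICIENT ESTIMATION WITH UNRESTRICTED CONSTANTS

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)$, where $X\in\mathbb R^p$, $Z=(D,W)$, $D\in\{1,2,\dots\}$ and $W\in[0,1)^q$. Suppose that

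$$Y=\beta'X+\theta_D(W)+U,\qquad X=\xi_D(W)+V,\qquad E[U|X,Z]=0,\quad E[V|Z]=0,\tag*{[2.1]}$$

$$E[U^2|X,Z]=\sigma^2\in(0,\infty),\qquad \Phi=E[VV']\ \text{is positive definite},\tag*{[2.2]}$$

$$E\|X\|^4<\infty,\qquad \theta_D(W)\ \text{and}\ E[\|X\|^2|Z]\ \text{are bounded}.\tag*{[2.3]}$$

For $s>0$, let $\|g\|_s$ be the Hölder norm of $g$ on the cube. It is the maximum of the suprema of the partial derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of highest order. For vectors we take the maximum over coordinates. We assume that, for every $d$,

$$\pi_d=P(D=d)>0,\quad W\text{ given }D=d\text{ has a density }f_d\in L^2,\quad \|\theta_d\|_a+\|\xi_d\|_b<\infty.\tag*{[2.4]}$$

The exponents $a,b>0$ are known, and throughout the paper

$$a+b>q/2.\tag*{[2.5]}$$

Let $\mathcal P$ be the set of laws which satisfy [2.1]–[2.4]. Condition [2.3] bounds the size of the functions. Nothing links their derivatives, or the densities, across cells. We call an estimate *efficient* on a set of laws if $n^{1/2}$ times its error converges in distribution to $N(0,\sigma^2\Phi^{-1})$ at each of them.

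Our estimates are series estimates of the kind studied by Donald and Newey (1994), computed in small groups. Let $\mathcal Q_j$ be the partition of $[0,1)^q$ into $K_j=2^{jq}$ equal cubes. Put $m=\lceil\log n\rceil$, and let $J$ be the largest integer with $K_J\le n/m^2$. We take $n$ large enough that $J\ge1$.

The *label* of an observation consists of $D_i$ and the cube of $\mathcal Q_J$ which contains $W_i$. List the observations with a common label in order of their indices, cut the list into blocks of $2m$, and discard any incomplete block. Cut each block into a *first group* and a *second group* of $m$ observations.

For any variable $\zeta$, let $\tilde\zeta_i$ be its least squares residual, within the group of $i$, on the polynomials in $W$ of degree less than $\max(a,b)$. Write $\sum_{(d)}$ for a sum over the retained observations of cell $d$. The estimates based on the first $k$ cells are

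$$\hat\Phi_k=\frac1n\sum_{d\le k}\sum_{(d)}\tilde X_i\tilde X_i',\qquad 
\hat\beta_k=\hat\Phi_k^{-1}\frac1n\sum_{d\le k}\sum_{(d)}\tilde X_i\tilde Y_i,\qquad
\hat\sigma_k^2=\frac1n\sum_{d\le k}\sum_{(d)}(\tilde Y_i-\hat\beta_k'\tilde X_i)^2,\tag*{[2.6]}$$

with $\hat\beta_k=0$ if $\hat\Phi_k$ is singular. Given $\varepsilon>0$, let $\hat k(\varepsilon)$ be the smallest $k\le n$ such that

$$n^{-1}\sum_i\|X_i\|^2I(D_i>k)+m^{-1/2}\le\varepsilon\,\lambda_{\min}(\hat\Phi_k),\tag*{[2.7]}$$

or $1$ if there is none.

**THEOREM 1:** *Let $\varepsilon>0$. For every $P\in\mathcal P$ there is a matrix $\Omega\le(1+\varepsilon)\sigma^2\Phi^{-1}$ such that*

$$n^{1/2}(\hat\beta_{\hat k(\varepsilon)}-\beta)\xrightarrow{d}N(0,\Omega).$$

PROOF: See appendix. ∎

It is tempting to let $\varepsilon$ tend slowly to zero. Section 4 shows that neither this nor any other device gives an efficient estimate on $\mathcal P$.

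## 3. EFFICIENT ESTIMATION WITH DOMINATED CONSTANTS

A *profile* is a sequence $L=(L_d^\theta,L_d^\xi)_{d\ge1}$ of pairs of numbers in $[1,\infty)$. For any nonempty family $\mathcal L$ of profiles, define

$$\mathcal P(\mathcal L)=\Big\{P\in\mathcal P:\ \sup_d\Big(\frac{\|\theta_d\|_a}{L^\theta_d}+\frac{\|\xi_d\|_b}{L^\xi_d}\Big)<\infty\ \text{ for some }L\in\mathcal L\Big\}.\tag*{[3.1]}$$

Uniform smoothness corresponds to the single profile $L\equiv(1,1)$. The family of all profiles gives $\mathcal P$. The *effective constant* $L_d^*$ is defined in Table 1, whose cases are exhaustive by [2.5].

**TABLE 1**

| Exponents | $L_d^*$ |
|---|---|
| $a>q/4,\ b>q/4$ | $\min(L_d^\theta,L_d^\xi)$ |
| $a>q/4,\ b\le q/4$ | $L_d^\theta$ |
| $a\le q/4,\ b>q/4$ | $L_d^\xi$ |

For a given law, $c_d$ denotes the result of applying the same rule to $(\|\theta_d\|_a,\|\xi_d\|_b)$. We say that $\mathcal L$ is *dominated* if

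$$\text{there is a positive sequence }(B_d)\text{ such that }\sup_d L_d^*/B_d<\infty\text{ for every }L\in\mathcal L.\tag*{[3.2]}$$

Every countable family $\{L^1,L^2,\dots\}$ is dominated, by $B_d=\max_{i\le d}(L^i_d)^*$. So is the family of all profiles of polynomial growth. The family of all profiles equal to $(1,1)$ outside a given infinite set of cells is not dominated, however small the probability of that set.

If both functions had an envelope, it would be enough to let $k$ grow slowly in [2.6]. With an envelope for only one, the Cauchy–Schwarz bound on the bias requires its exponent to exceed $q/2$. To reach $q/4$ we test each cell for oscillations finer than $\mathcal Q_J$. Quadratic statistics have been used in a similar way for adaptive confidence sets (Robins and van der Vaart 2006, Bull and Nickl 2013) and for detecting bias (Liu, Mukherjee and Robins 2020).

For $Q\in\mathcal Q_j$ with lower corner $w_Q$, and a multi-index $\alpha$ with $|\alpha|<\max(a,b)$, put

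$$e_{Q\alpha}(w)=\{2^j(w-w_Q)\}^\alpha I(w\in Q).$$

Let $S^{\rm I}_{dj}(\zeta)$ be the vector, indexed by $(Q,\alpha)$, of the sums of $\tilde\zeta_ie_{Q\alpha}(W_i)$ over the first groups of cell $d$. Define $S^{\rm II}_{dj}(\zeta)$ from the second groups in the same way, and set

$$T_{dj}(\zeta)=S^{\rm I}_{dj}(\zeta)'S^{\rm II}_{dj}(\zeta).$$

Let $N_{dj}$ count the pairs of observations of cell $d$, one from a first group and one from a second group, which lie in the same cube of $\mathcal Q_j$.

Let $4\eta$ be the smallest positive number among $(a+b)/q-1/2$, $2a/q-1/2$ and $2b/q-1/2$, and put $\tau_j(s)=n^{1-\eta}K_j^{2s/q-1}$. Cell $d$ *passes* if, for all $J<j\le2J$,

$$N_{dj}\le n^{2+\eta}/K_j,\tag*{[3.3]}$$

$$T_{dj}(\zeta)\le\tau_j(a)\ \text{ for each coordinate }\zeta\text{ of }X\qquad(\text{imposed only if }a>q/4),\tag*{[3.4]}$$

$$T_{dj}(\zeta)\le\tau_j(b)\ \text{ for each coordinate }\zeta\text{ of }(X,Y)\qquad(\text{imposed only if }b>q/4).\tag*{[3.5]}$$

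Take nonnegative integers $k_n$, possibly random, such that

$$k_n\le m,\qquad k_n\xrightarrow{p}\infty,\qquad P\big(c_d\le m^2\text{ for all }d\le k_n\big)\to1.\tag*{[3.6]}$$

Let $\hat k$ be the largest $k\le k_n$ such that cells $1,\dots,k$ all pass. Write $\hat\beta,\hat\Phi,\hat\sigma^2$ for the estimates [2.6] at $k=\hat k$.

**THEOREM 2:** *If $P\in\mathcal P$ and [3.6] holds, then $\hat\Phi\xrightarrow{p}\Phi$, $\hat\sigma^2\xrightarrow{p}\sigma^2$ and*

$$n^{1/2}\hat\sigma^{-1}\hat\Phi^{1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I_p).$$

PROOF: See appendix. ∎

**COROLLARY 2.1:** *There is an efficient estimate on each of the following sets:*

*(i) $\mathcal P(\mathcal L)$, if $\mathcal L$ is dominated;*

*(ii) $\{P\in\mathcal P:E[\psi(c_D)]<\infty\}$, for any given nondecreasing, unbounded $\psi:[0,\infty)\to[0,\infty)$.*

PROOF: See appendix. ∎

Thus any one moment condition on the effective constants, however weak, can replace uniformity. In the first row of Table 1, the function which is under control may change from cell to cell, and we need not know which it is.

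## 4. A LOWER BOUND WITH UNDOMINATED CONSTANTS

The lower bound holds in a small part of the model. Fix any cell probabilities $\pi_d>0$ and any continuous density $f$ on $[0,1]^q$. Let $\mathcal G$ consist of the laws in $\mathcal P$ such that:

- $D,W,V,U$ are independent, with laws $(\pi_d)$, $f$, $N(0,I_p)$ and $N(0,1)$;
- every $\theta_d$ and $\xi_d$ is infinitely differentiable and vanishes near the boundary of the cube.

On $\mathcal G$ the variance bound is $I_p$. Let $\mathcal G_0$ be the subset on which $\theta_d$ and $\xi_d$ vanish for all but finitely many $d$. Each law in $\mathcal G_0$ is uniformly smooth, so $\mathcal G_0\subset\mathcal P(\mathcal L)$ for every $\mathcal L$.

Superscripts in parentheses denote coordinates. Let $\check\beta_n$ be an arbitrary sequence of estimates of $\beta^{(1)}$. We assume no regularity, but only that, for one $c>0$,

$$\liminf_nP\big(n^{1/2}|\check\beta_n-\beta^{(1)}|\le c\big)\ge P(|N(0,1)|\le c)\quad\text{for every }P\in\mathcal G_0.\tag*{[4.1]}$$

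**THEOREM 3:** *If [4.1] holds and $\mathcal L$ is not dominated, then there are a law $P\in\mathcal G\cap\mathcal P(\mathcal L)$ and a subsequence of sample sizes along which*

$$n^{1/2}(\check\beta_n-\beta^{(1)})\xrightarrow{p}+\infty.\tag*{[4.2]}$$

PROOF: See appendix. ∎

The law $P$ does not change with $n$. Under it, the coverage of the interval $\check\beta_n\pm cn^{-1/2}$ has lower limit zero. The first coordinate of an efficient estimate satisfies [4.1], so Theorem 3 and Corollary 2.1 give the following characterization.

**COROLLARY 3.1:** *An efficient estimate on $\mathcal P(\mathcal L)$ exists if and only if $\mathcal L$ is dominated. In particular, there is none on $\mathcal P$.* ∎

The threshold $q/4$ is exact. Suppose that $\|\theta_d\|_a$ is bounded in $d$ while $\|\xi_d\|_b$ is unrestricted. Then the bound is attainable if and only if $a>q/4$. The same holds with the two functions interchanged.

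Theorem 3 applies to the kernel estimate of DM. Choose $f$ infinitely differentiable on $\mathbb R^q$ and supported in the cube. The laws in $\mathcal G_0$ then satisfy the assumptions of their Theorem 3, so their estimate satisfies [4.1]. It therefore fails to be root-$n$ consistent at a law which meets all their assumptions except uniformity. This is so for every admissible kernel and every admissible sequence of smoothing and trimming values.

Giving rare cells a small weight does not avoid the failure. In the limit, the estimate of Theorem 1 ignores all but finitely many cells, and for fixed weights this is unavoidable.

**COROLLARY 3.2:** *Let $u_d\ge0$ be bounded, with $u_d>0$ for infinitely many $d$. Suppose that, at every $P\in\mathcal G_0$,*

$$n^{1/2}(\check\beta_n-\beta^{(1)})=n^{-1/2}\sum_iu_{D_i}V_i^{(1)}U_i+o_p(1).\tag*{[4.3]}$$

*Then [4.2] holds along a subsequence at some $P\in\mathcal G$.*

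PROOF: See appendix. ∎

No rate of divergence can be added to [4.2]. To see this, take any $r_n\to\infty$ and compute $\hat\beta$ with $k_n=m$. Use $\hat\beta$ when it is within $r_nn^{-1/2}$ of $\hat\beta_{\hat k(1)}$, and use $\hat\beta_{\hat k(1)}$ otherwise. By Theorems 1 and 2, this estimate is efficient on $\mathcal G_0$ and has error $O_p(r_nn^{-1/2})$ at every law in $\mathcal P$.

The proof of Theorem 3 borrows three devices: the argument of Le Cam (1953) and Hájek (1972) that optimality forces asymptotic linearity, mixtures over random signs (Bickel and Ritov 1988, Ingster and Suslina 2003), and successive perturbations as in Ritov and Bickel (1990). The conflict between full efficiency and bounded bias has a parametric counterpart in Bickel (1984). The additional step here is to build the perturbations for all finite sets of cells at once. This extracts a dominating sequence from the estimate itself.

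## APPENDIX

Constants $C$ may depend on $P,a,b,p,q$, but not on $n$, $d$ or $j$. Constants $C_d$ may also depend on $d$. We write $x\lesssim y$ for $x\le Cm^Cy$; for example, $K_J^{-1}\lesssim n^{-1}$. Matrix norms are Frobenius norms, and $\ell$ is the number of multi-indices with $|\alpha|<\max(a,b)$.

Let $s\in\{a,b\}$ and $\|g\|_s<\infty$. On each $Q\in\mathcal Q_j$, let $g_j$ be the Taylor polynomial of $g$ at $w_Q$ of degree $\lceil s\rceil-1$. Taylor's theorem and the equivalence of norms on polynomials over the unit cube give

$$\sup|g-g_j|\le C\|g\|_sK_j^{-s/q},\tag*{[A.1]}$$

$$g_j-g_{j-1}=\sum_{Q\in\mathcal Q_j}\sum_\alpha x_{Q\alpha}e_{Q\alpha},\qquad|x_{Q\alpha}|\le C\|g\|_sK_j^{-s/q}.\tag*{[A.2]}$$

When a cell $d$ is fixed, $\mathbf X,\mathbf V,\mathbf U,\boldsymbol\theta,\boldsymbol\xi$ stack the values at all its observations. Let $M$ be the matrix which forms residuals within groups and is zero on discarded observations. It is an orthogonal projection and depends only on $Z_1,\dots,Z_n$. It annihilates the values of $g_J$.

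**Proof of Theorem 1:** Put $\Phi_k=E[VV'I(D\le k)]$. Let $k_0$ be the smallest $k$ with

$$E[\|X\|^2I(D>k)]<\varepsilon\lambda_{\min}(\Phi_k).$$

It exists because $\Phi_k\to\Phi$. For fixed $k$, Proposition 1.1 below and [2.3] show that the sample versions of both sides have errors $O_p(1/m)$. Hence, with probability tending to one, [2.7] fails for all $k<k_0$ and holds at $k_0$.

Proposition 1.1 and the central limit theorem give the limit $N(0,\sigma^2\Phi_{k_0}^{-1})$ for $n^{1/2}(\hat\beta_{k_0}-\beta)$. Finally,

$$\Phi-\Phi_{k_0}\le E[\|X\|^2I(D>k_0)]\,I_p\le\varepsilon\Phi_{k_0},$$

so $\Phi_{k_0}^{-1}\le(1+\varepsilon)\Phi^{-1}$. ∎

**Proposition 1.1.-** *For each fixed $d$,*

*(i) $n^{-1}\mathbf X'M\mathbf X=E[VV'I(D=d)]+O_p(1/m)$;*

*(ii) $\mathbf X'M(\boldsymbol\theta+\mathbf U)=\mathbf V'\mathbf U+o_p(n^{1/2})$;*

*(iii) $n^{-1}\|M(\boldsymbol\theta+\mathbf U)\|^2\xrightarrow{p}\sigma^2\pi_d$.*

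PROOF: The projection $H=I-M$ has rank at most $\ell n/m+2mK_J\le Cn/m$. Conditioning on the $Z_i$ gives $E\|H\mathbf V\|^2+E\|H\mathbf U\|^2\le Cn/m$. By [A.1],

$$\|M\boldsymbol\theta\|\le C_dn^{1/2}K_J^{-a/q},\qquad\|M\boldsymbol\xi\|\le C_dn^{1/2}K_J^{-b/q}.$$

Part (i) follows from these bounds, from $E\|V\|^4<\infty$, and from

$$\mathbf X'M\mathbf X=\mathbf V'\mathbf V-\mathbf V'H\mathbf V+\mathbf V'M\boldsymbol\xi+\boldsymbol\xi'M\mathbf V+\boldsymbol\xi'M\boldsymbol\xi .$$

For (ii), write

$$\mathbf X'M(\boldsymbol\theta+\mathbf U)-\mathbf V'\mathbf U=\boldsymbol\xi'M\boldsymbol\theta+\mathbf V'M\boldsymbol\theta+(M\boldsymbol\xi-H\mathbf V)'\mathbf U.$$

The first term is $O(nK_J^{-(a+b)/q})=o(n^{1/2})$, by [2.5]. The second has mean square at most $CE\|M\boldsymbol\theta\|^2=o(n)$. The third has mean square $\sigma^2E\|M\boldsymbol\xi-H\mathbf V\|^2=o(n)$.

Part (iii) holds because $\|M(\boldsymbol\theta+\mathbf U)-\mathbf U\|\le\|M\boldsymbol\theta\|+\|H\mathbf U\|=o_p(n^{1/2})$. ∎

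**Proof of Theorem 2:** In cell $d$, write $\mathbf X'M(\boldsymbol\theta+\mathbf U)=\Delta_d+R_d$, where

$$\Delta_d=\boldsymbol\xi'M\boldsymbol\theta,\qquad R_d=\mathbf X'M\mathbf U+\mathbf V'M\boldsymbol\theta .$$

Proposition 2.2 below and [3.6] give $\hat k\xrightarrow{p}\infty$. Proposition 2.3, [3.6] and a union bound over $d\le m$ show that, with probability tending to one,

$$\sum_{d\le\hat k}\|\Delta_d\|\le mn^{1/2-\eta/4}=o(n^{1/2}).\tag*{[A.3]}$$

Given the $Z_i$, the $R_d$ are independent and centred. Also $E\|R_d\|^2\le Cn\pi_d$, by [2.2] and [2.3]. Doob's inequality gives

$$E\sup_{l>k}\Big\|\sum_{k<d\le l}R_d\Big\|^2\le CnP(D>k).\tag*{[A.4]}$$

The mean square of $\sum_iV_iU_iI(D_i>k)$ obeys the same bound. Apply Proposition 1.1(ii) to the cells $d\le k$, and [A.3]–[A.4] to the others. Letting first $n$ and then $k$ tend to infinity, we obtain

$$n^{-1/2}\sum_{d\le\hat k}(\Delta_d+R_d)=n^{-1/2}\sum_iV_iU_i+o_p(1)\xrightarrow{d}N(0,\sigma^2\Phi).$$

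On the event $\hat k\ge k$,

$$\hat\Phi_k\le\hat\Phi\le\hat\Phi_k+n^{-1}\sum_i\|X_i\|^2I(D_i>k)\,I_p.$$

The same passage to the limit gives $\hat\Phi\xrightarrow{p}\Phi$. Hence $n^{1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,\sigma^2\Phi^{-1})$.

Similarly, Proposition 1.1(iii) and $\|M(\boldsymbol\theta+\mathbf U)\|\le\|\boldsymbol\theta+\mathbf U\|$ show that the sum of $n^{-1}\|M(\boldsymbol\theta+\mathbf U)\|^2$ over $d\le\hat k$ tends to $\sigma^2$ in probability. When $\hat\Phi$ is nonsingular, this sum equals $\hat\sigma^2+(\hat\beta-\beta)'\hat\Phi(\hat\beta-\beta)$. Thus $\hat\sigma^2\xrightarrow{p}\sigma^2$. ∎

In the next three propositions, $E_*$ and $\mathrm{Var}_*$ are conditional on all labels, and $\zeta$ is a coordinate of $(X,Y)$. Given the labels, the groups are independent, and the two groups of a block have the same law. For a cell $d$, let $\lambda_Q$ be the conditional expected number of its first-group observations in $Q$, and put

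$$\Lambda_j=\sum_{Q\in\mathcal Q_j}\lambda_Q^2,\qquad v_j(\zeta)=E_*S^{\rm I}_{dj}(\zeta).$$

**Proposition 2.1.-** *For all $d$ and $j>J$,*

$$E_*N_{dj}=\Lambda_j,\qquad\mathrm{Var}_*N_{dj}\le2\Lambda_j^{3/2}+\Lambda_j,\tag*{[A.5]}$$

$$E_*T_{dj}(\zeta)=\|v_j(\zeta)\|^2,\qquad\mathrm{Var}_*T_{dj}(\zeta)\le C\big(m\Lambda_j^{1/2}\|v_j(\zeta)\|^2+m^2\Lambda_j\big).\tag*{[A.6]}$$

*If $g(w)=E[\zeta|D=d,W=w]$ and $s\in\{a,b\}$, then*

$$\|v_j(\zeta)\|^2\le Cm\|g\|_s^2K_J^{-2s/q}\Lambda_j\quad\text{whenever }\|g\|_s<\infty.\tag*{[A.7]}$$

PROOF: The inner product of two independent vectors with common mean $v$ and covariance $\Sigma$ has mean $\|v\|^2$ and variance

$$2v'\Sigma v+\|\Sigma\|^2\le2\|v\|^2\|\Sigma\|+\|\Sigma\|^2.$$

Also, $0\le\Sigma\le\Sigma_1$ implies $\|\Sigma\|\le\|\Sigma_1\|$. Now $N_{dj}$ is the inner product of two vectors of counts, each with mean $(\lambda_Q)$ and covariance at most $\mathrm{diag}(\lambda_Q)$. This proves [A.5].

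For a vector $x=(x_{Q\alpha})$, put $x(w)=\sum x_{Q\alpha}e_{Q\alpha}(w)$. Let $\Gamma$ range over the first groups of the cell. Use their independence, the Cauchy–Schwarz inequality, and the boundedness of $E[\zeta^2|Z]$:

$$\mathrm{Var}_*\big(x'S^{\rm I}_{dj}(\zeta)\big)\le\sum_\Gamma E_*\Big[\sum_{i\in\Gamma}\zeta_i^2\sum_{i\in\Gamma}x(W_i)^2\Big]\le Cm\sum_{Q,\alpha}\lambda_Qx_{Q\alpha}^2 .$$

So the covariance of $S^{\rm I}_{dj}(\zeta)$ has norm at most $Cm\Lambda_j^{1/2}$, which proves [A.6].

Given $Z_1,\dots,Z_n$, the mean of $\tilde\zeta_i$ is a coordinate of a projection of the $m$ values of $g-g_J$ in its group. By [A.1], its absolute value is at most $Cm^{1/2}\|g\|_sK_J^{-s/q}$. The $(Q,\alpha)$ coordinate of $v_j(\zeta)$ is bounded by $\lambda_Q$ times this quantity, which proves [A.7]. ∎

**Proposition 2.2.-** *Each fixed cell passes with probability tending to one.*

PROOF: Put $\mu(A)=P(D=d,W\in A)$. For $Q\in\mathcal Q_j$, let $\bar Q\in\mathcal Q_J$ contain $Q$, and let $\bar n$ count the observations with label $(d,\bar Q)$. At most $\bar n/2$ of these are in first groups, and none is if $\bar n<2$. If $\mu(\bar Q)>0$, it follows that $\lambda_Q^2\le\bar n(\bar n-1)\mu(Q)^2/\mu(\bar Q)^2$. In all cases,

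$$E\lambda_Q^2\le n^2\mu(Q)^2\le n^2K_j^{-1}\int_Qf_d^2,\qquad\text{so}\qquad E\Lambda_j\le C_dn^2/K_j .$$

By Markov's inequality, [3.3] fails at a given $j$ with probability at most $C_dn^{-\eta}$.

Now let $\zeta$ be tested against $\tau_j(s)$. Its regression function in the cell has a finite Hölder norm of order $s_1$, where $s_1=b$ for coordinates of $X$ and $s_1=\min(a,b)$ for $Y$. In each test that is imposed,

$$(s+s_1)/q\ge1/2+4\eta,\qquad2s/q\ge1/2+4\eta.$$

By [A.6], $E_*|T_{dj}(\zeta)|\le C(\|v_j(\zeta)\|^2+m\Lambda_j^{1/2})$. Then [A.7] and $K_j\ge K_J$ give, uniformly in $j$,

$$\frac{E|T_{dj}(\zeta)|}{\tau_j(s)}\le C_d\,mn^\eta\big(nK_J^{-2(s+s_1)/q}+K_J^{1/2-2s/q}\big)=O(n^{-2\eta}).$$

There are $O(\log n)$ tests in the cell, so Markov's inequality finishes the proof. ∎

**Proposition 2.3.-** *Uniformly over the cells with $c_d\le m^2$,*

$$P\big(\text{cell }d\text{ passes and }\|\Delta_d\|>n^{1/2-\eta/4}\big)\lesssim n^{-\eta/2}.$$

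PROOF: We bound the probability conditional on the labels. These determine which of the following cases occurs. Throughout, $J<j\le2J$.

*Case 1: $\Lambda_j>2n^{2+\eta}/K_j$ for some $j$.* Since $K_j\le K_J^2\le n^2$, we have $\Lambda_j\ge n^\eta$. Passing requires $N_{dj}\le\Lambda_j/2$. By [A.5] and Chebyshev's inequality, this has probability at most $12\Lambda_j^{-1/2}\le12n^{-\eta/2}$.

*Case 2: Case 1 fails, and $\|v_j(\zeta)\|^2>2\tau_j(s)$ for some imposed test.* Here

$$\Lambda_j^{1/2}/\tau_j(s)\le2^{1/2}n^{3\eta/2}K_j^{1/2-2s/q}\lesssim n^{-2\eta}.$$

Passing requires $T_{dj}(\zeta)\le\|v_j(\zeta)\|^2/2$. By [A.6] and Chebyshev's inequality, this has probability $\lesssim n^{-2\eta}$.

*Case 3: neither case holds.* Then $\|v_j(\zeta)\|^2\le2\tau_j(s)$ for all imposed tests. Let $\nu_\zeta(g)$ be the conditional mean of the sum of $\tilde\zeta_ig(W_i)$ over the first groups of the cell.

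Suppose that $\zeta$ is tested with exponent $s$ and that $\|g\|_s<\infty$. Then $\nu_\zeta(g_J)=0$. By [A.2],

$$|\nu_\zeta(g_j-g_{j-1})|\le C\|g\|_sK_j^{1/2-s/q}\|v_j(\zeta)\|\le C\|g\|_sn^{(1-\eta)/2}.$$

Since $E_*\sum_{(d)}|\tilde\zeta_i|\le(nE_*\sum_{(d)}\zeta_i^2)^{1/2}\le Cn$, [A.1] gives

$$|\nu_\zeta(g-g_{2J})|\le Cn\|g\|_sK_J^{-2s/q}\lesssim\|g\|_sn^{1/2-4\eta}.$$

Adding these bounds over the $J=O(\log n)$ levels,

$$|\nu_\zeta(g)|\lesssim\|g\|_sn^{(1-\eta)/2}.\tag*{[A.8]}$$

By [2.1] and the symmetry of $M$, each coordinate of $E_*\Delta_d$ has two expressions:

$$\tfrac12E_*\Delta_d^{(r)}=\nu_{X^{(r)}}(\theta_d)=\nu_Y(\xi_d^{(r)})-\sum_{l=1}^p\beta^{(l)}\nu_{X^{(l)}}(\xi_d^{(r)}).$$

Either $a>q/4$ and $c_d=\|\theta_d\|_a$, or $b>q/4$ and $c_d=\|\xi_d\|_b$. Apply [A.8] to the first expression with $s=a$, or to the second with $s=b$, respectively. This gives $\|E_*\Delta_d\|\lesssim n^{(1-\eta)/2}$. Thus $\|E_*\Delta_d\|\le n^{1/2-\eta/4}/2$ for all large $n$, uniformly in $d$.

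The groups contribute independently to $\Delta_d$. Apply [A.1] to the function which attains $c_d$, and [2.3] to the other. Each contribution then has norm at most $Cmc_dK_J^{-s/q}$, so

$$E_*\|\Delta_d-E_*\Delta_d\|^2\lesssim n^{1-2s/q}\le n^{1/2-4\eta}.$$

By Chebyshev's inequality, $\|\Delta_d\|>n^{1/2-\eta/4}$ has conditional probability $\lesssim n^{1/2-4\eta}/n^{1-\eta/2}\le n^{-\eta/2}$. ∎

**Proof of Corollary 2.1:** In each case we give one sequence $k_n$ which satisfies [3.6] at every law in the set.

(i) Let $k_n$ be the largest $k\le m$ such that $B_d\le m$ for all $d\le k$. Then $k_n\to\infty$. At each $P\in\mathcal P(\mathcal L)$ we have $c_d\le CB_d$, so [3.6] holds.

(ii) Let $k_n$ be the largest $k\le m$ such that each of the cells $1,\dots,k$ has sample frequency at least $1/\min\{m,\psi(m)\}$. Then $k_n\xrightarrow{p}\infty$. The variances of the sample frequencies add up to at most $1/n$. So, with probability tending to one, all frequencies are within $1/(2m)$ of their means, and then $\pi_d\ge1/(2\psi(m))$ for $d\le k_n$.

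There is a $d_0$ such that $\pi_d\psi(c_d)<1/2$ for $d>d_0$. For $d_0<d\le k_n$ it follows that $\psi(c_d)<\psi(m)$, and hence $c_d<m$. For $d\le d_0$ we have $c_d\le m$ once $n$ is large. ∎

**Proof of Theorem 3:** Proposition 3.1 gives asymptotic linearity near any law in $\mathcal G_0$. Proposition 3.2 turns it into a large error by changing one cell. We then repeat these two steps.

A law in $\mathcal G$ is identified with its parameters $(\beta,\theta,\xi)$. Let $P^t$ be obtained from $P$ by adding $t$ to $\beta^{(1)}$ and subtracting $t\xi_d^{(1)}$ from each $\theta_d$. If $P\in\mathcal G_0$, then $P^t\in\mathcal G_0$.

**Proposition 3.1.-** *Assume [4.1]. For every $P\in\mathcal G_0$ and $\rho>0$ there is a $t\in(-\rho,\rho)$ such that [4.3], with $u_d\equiv1$, holds at $P^t$ along a subsequence.*

PROOF: Let $(\beta,\theta,\xi)$ be the parameters of $P$. Under $P^t$,

$$Y-\beta'X-\theta_D(W)=tV^{(1)}+U.$$

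Here $V=X-\xi_D(W)$ is observed, and the law of $(X,Z)$ does not depend on $t$. The likelihood is therefore proportional to $\exp\{-\frac12(t-\hat t)^2\sum_i(V_i^{(1)})^2\}$, where $\hat t$ is the least squares estimate. Under $P^t$,

$$n^{1/2}(\hat t-t)=n^{-1/2}\sum_iV^{(1)}_iU_i+o_p(1).\tag*{[A.9]}$$

Give $t$ the uniform distribution on $(-\rho,\rho)$. Given the data, $n^{1/2}(t-\hat t)$ is a centred normal variable conditioned to lie in an interval. Under the joint law, its variance parameter tends to $1$ and the endpoints tend to $-\infty$ and $+\infty$, in probability. Its total variation distance from $N(0,1)$ thus tends to zero in probability.

Put $A_n=n^{1/2}(\check\beta_n-\beta^{(1)}-\hat t)$ and $\gamma(x)=P(|N(0,1)-x|\le c)$. Then

$$\frac1{2\rho}\int_{-\rho}^\rho P^t\big(n^{1/2}|\check\beta_n-\beta^{(1)}-t|\le c\big)\,dt=E\gamma(A_n)+o(1),$$

where the expectation is under the joint law. By [4.1] and Fatou's lemma, $\liminf E\gamma(A_n)\ge\gamma(0)$. Since $\gamma(x)$ is strictly decreasing in $|x|$, it follows that

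$$\int_{-\rho}^\rho E_{P^t}\min(1,|A_n|)\,dt\to0.$$

Along a subsequence, the integrand tends to zero for almost every $t$. Choose such a $t$ and use [A.9]. ∎

Fix a nonzero, infinitely differentiable function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^q$. Put $h=1/\lceil n^{1/q}\rceil$. For signs $\omega_z=\pm1$, indexed by $z\in\{0,\dots,h^{-1}-1\}^q$, define

$$G_\omega(w)=\sum_z\omega_z\varphi(w/h-z).$$

The summands have disjoint supports, so $|G_\omega|\le1$ and $G_\omega^2$ does not depend on $\omega$. By scaling, and by continuity of $f$,

$$\|G_\omega\|_s\le C_0n^{s/q}\quad(s=a,b),\qquad EG_\omega(W)^2\to\int\varphi^2,\tag*{[A.10]}$$

where $C_0$ depends only on $\varphi,a,b,q$.

Suppose that $P\in\mathcal G_0$ has $\theta_d=0$ and $\xi_d=0$ in some cell $d$. Given $\kappa_\theta,\kappa_\xi\ge1$, let $P_{n\omega}\in\mathcal G_0$ differ from $P$ only in that

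$$\theta_d=\kappa_\theta n^{-1/4}G_\omega,\qquad\xi_d^{(1)}=\kappa_\xi n^{-1/4}G_\omega.\tag*{[A.11]}$$

**Proposition 3.2.-** *Suppose that [4.3] holds at this $P$ along a subsequence, with bounded weights and $u_d>0$. If $\kappa_\theta\kappa_\xi$ is large enough, then for all sufficiently large $n$ in the subsequence there is an $\omega$ with*

$$P_{n\omega}\big(n^{1/2}(\check\beta_n-\beta^{(1)})>d\big)\ge1-2^{-d}.\tag*{[A.12]}$$

PROOF: Using the parameters of $P$, define the statistic

$$\Psi_n=n^{-1/2}\sum_iu_{D_i}\big(X_i^{(1)}-\xi^{(1)}_{D_i}(W_i)\big)\big(Y_i-\beta'X_i-\theta_{D_i}(W_i)\big).$$

Under $P_{n\omega}$ its mean is $\kappa_\theta\kappa_\xi u_d\pi_dEG_\omega(W)^2$. Its variance is at most $4\sup_lu_l^2$ once $n^{1/4}\ge\max(\kappa_\theta,\kappa_\xi)$. By [A.10] and Chebyshev's inequality, a sufficiently large product $\kappa_\theta\kappa_\xi$ ensures that

$$P_{n\omega}(\Psi_n\le d+1)\le2^{-d-1}\quad\text{for all }\omega\text{ and all large }n.\tag*{[A.13]}$$

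Let $\bar P_n$ be the average over $\omega$ of the laws of the sample under $P_{n\omega}$, and let $P^{\otimes n}$ be its law under $P$. Put $\kappa=\kappa_\theta^2+\kappa_\xi^2$. Given $Z$, the change [A.11] shifts the mean of the standard normal pair $(Y-\beta'X,X^{(1)})$ in cell $d$. Therefore, with $\omega$ and $\bar\omega$ independent and uniform,

$$E_P\Big(\frac{d\bar P_n}{dP^{\otimes n}}\Big)^2=E_{\omega,\bar\omega}\Big(E_Z\exp\{\kappa n^{-1/2}I(D=d)G_\omega(W)G_{\bar\omega}(W)\}\Big)^n .$$

Put $\mu_z=\pi_dE\varphi(W/h-z)^2$. Then $\sum_z\mu_z\le1$ and $\mu_z\le(\sup f)/n$. Use $e^x\le1+x+x^2$ for $|x|\le1$, then $1+x\le e^x$, then $\cosh x\le e^{x^2/2}$. For $n\ge\kappa^2$, the last display is at most

$$E_{\omega,\bar\omega}\exp\Big\{\kappa n^{1/2}\sum_z\omega_z\bar\omega_z\mu_z+\kappa^2\Big\}\le\exp\{\kappa^2(1+\sup f)\}.$$

This bound does not depend on $n$. By [4.3], the event $|n^{1/2}(\check\beta_n-\beta^{(1)})-\Psi_n|>1$ has $P$-probability tending to zero along the subsequence. By the Cauchy–Schwarz inequality, so does its $\bar P_n$-probability. For large $n$ in the subsequence, some $\omega$ therefore gives it probability at most $2^{-d-1}$. Together with [A.13], this proves [A.12]. ∎

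*Construction for finite sets of cells.* For two laws in $\mathcal G$, put

$$\delta(P,P^\circ)=\|\beta-\beta^\circ\|+\sup_{d,w}|\theta_d(w)-\theta_d^\circ(w)|+\sup_{d,w}\|\xi_d(w)-\xi_d^\circ(w)\|.$$

For every finite set $F$ of cells we define an integer $n_F$ and a law $P_F\in\mathcal G_0$. The functions of $P_F$ will vanish outside $F$, and $\|\xi\|$ will be at most $1$. Let $n_\emptyset=1$, and let all parameters of $P_\emptyset$ be zero.

Suppose that $n_F$ and $P_F$ are defined and that $d$ exceeds every element of $F$. Apply Proposition 3.1 to $P_F$ with $\rho=2^{-d-2}/n_F$. The resulting law $P_F^t$ is within $\delta$-distance $2\rho$ of $P_F$, and its functions vanish outside $F$.

Now apply Proposition 3.2 to $P_F^t$ and cell $d$. If $a\le q/4$, take $\kappa_\theta=1$ and $\kappa_\xi$ large. Otherwise take $\kappa_\xi=1$ and $\kappa_\theta$ large. By [2.5], a function whose exponent is at most $q/4$ always receives the factor $1$. Choose $n$ in the subsequence so large that [A.12] holds for some $\omega$ and

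$$n>n_F,\qquad n\ge\kappa_\theta+\kappa_\xi,\qquad(\kappa_\theta+\kappa_\xi)n^{-1/4}\le2^{-d-1}/n_F .$$

Call this integer $n_{F\cup\{d\}}$ and the resulting law $P_{F\cup\{d\}}$. Then

$$\delta(P_{F\cup\{d\}},P_F)\le2^{-d}/n_F.\tag*{[A.14]}$$

*Choice of an infinite set of cells.* Define

$$B_d=\max_{F\subset\{1,\dots,d-1\}}n_{F\cup\{d\}}^{\,1+(a+b)/q},$$

a maximum of finitely many numbers. Since $\mathcal L$ is not dominated, some $L\in\mathcal L$ has $L_d^*\ge B_d$ at infinitely many cells $d_1<d_2<\cdots$. Put $F_k=\{d_1,\dots,d_k\}$. By [A.14], the parameters of $P_{F_k}$ converge uniformly. Their limits define a law $P$ with $|\theta|\le1$, $\|\xi\|\le1$ and

$$\delta(P,P_{F_k})\le2^{-d_k}/n_{F_k}.\tag*{[A.15]}$$

*The limit belongs to the model.* Its functions vanish outside $\{d_1,d_2,\dots\}$. Fix $d=d_k$ and $n=n_{F_k}$, and let $\kappa_\theta,\kappa_\xi,\omega$ be the values chosen at that step. Later steps leave $\xi_d$ unchanged. They subtract $\bar t\xi_d^{(1)}$ from $\theta_d$, where $\bar t$ is the total later change in $\beta^{(1)}$. By [A.15], $|\bar t|\le1/n\le1/\kappa_\xi$.

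Thus $\theta_d=(\kappa_\theta-\bar t\kappa_\xi)n^{-1/4}G_\omega$ under $P$, and $P\in\mathcal G$. By [A.10],

$$\|\theta_d\|_a\le2C_0\kappa_\theta n^{a/q-1/4},\qquad\|\xi_d\|_b\le C_0\kappa_\xi n^{b/q-1/4}.$$

If the exponent of a function is at most $q/4$, its norm is at most $2C_0$. If the exponent exceeds $q/4$, its norm is at most $2C_0B_d\le2C_0L_d^*$. In both cases the norm is at most $2C_0$ times the corresponding entry of the profile. Hence $P\in\mathcal P(\mathcal L)$.

*The estimate fails at the limit.* Write $P^\circ=P_{F_k}$. The Kullback–Leibler divergence between $P$ and $P^\circ$ for one observation is

$$\tfrac12E\|\xi-\xi^\circ\|^2+\tfrac12E\{(\beta-\beta^\circ)'X+\theta-\theta^\circ\}^2\le\delta(P,P^\circ)^2,$$

because only $\beta^{(1)}$ changes among the coefficients and $E(X^{(1)})^2\le2$. At $n=n_{F_k}$, Pinsker's inequality and [A.15] bound the total variation distance between the two sample laws by $2^{-d_k}$. Also $n^{1/2}\|\beta-\beta^\circ\|\le1$. From [A.12],

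$$P\big(n^{1/2}(\check\beta_n-\beta^{(1)})>d_k-1\big)\ge1-2^{1-d_k}\qquad\text{at }n=n_{F_k}.$$

Letting $k\to\infty$ proves [4.2]. ∎

**Proof of Corollary 3.2:** Let $d_1<d_2<\cdots$ be the cells with $u_d>0$. Carry out the construction above along $F_k=\{d_1,\dots,d_k\}$, with $t=0$ at every step and with [4.3] in place of Proposition 3.1. The limit belongs to $\mathcal G$, and the last paragraph of the proof applies unchanged. ∎
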